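\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\rc}{\rho^\circ}
\newcommand{\ac}{\alpha^\circ}
\newcommand{\aR}{\alpha^\circ\text{-}R_T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\slt}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Online CMDPs without a Safe Policy:\\ Stochastic Constraints, Adversarial Constraints, and Both at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
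Best-of-both-worlds algorithms for \emph{online Constrained Markov Decision Processes} (CMDPs) assume that, under adversarial constraints, one fixed policy is safe in every episode. \citet{source} measure its safety separately at each state-action pair. We exchange the quantifiers in their parameter, so that the safe policy may depend on how the constraints are weighted. The resulting parameter $\rc$ can be positive when no policy is safe, and $\rc\ge0$ is the weakest pair-by-pair condition that allows sublinear violation. Under this condition, we give an efficient algorithm that retains all their $\tO(\sqrt T)$ guarantees, stochastic and adversarial, and earns the larger fraction $\rc/(1+\rc)$ of the unconstrained optimum. We then show that the two worlds are strictly harder \emph{together}. When the adversary chooses the distributions of the costs, the optimal rate among bounds polynomial in the size of the CMDP is $\widetilde\Theta(T^{3/5})$ for two constraints and $\widetilde\Theta(T^{2/3})$ for three or more. Nevertheless, a topological argument restores $\tO(\sqrt T)$ for every fixed size. For a constant number $m\ge2$ of constraints, the leading factor is polynomial in bandits and necessarily exponential in CMDPs.
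\end{abstract}

\section{Introduction}

\emph{Constrained Markov Decision Processes} (CMDPs)~\citep{altman} model an agent that collects rewards while keeping several costs under control. In their online version, the agent interacts with an unknown environment for $T$ episodes, and it is evaluated by its regret and its cumulative constraint violation. Both can be of order $\sqrt T$ when the costs are \emph{stochastic}~\citep{efroni,hard}. When the costs are \emph{adversarial}, they cannot both be sublinear~\citep{mty}, and one competes with a fraction $\alpha$ of the optimum. \emph{Best-of-both-worlds} algorithms handle the two cases without being told which one holds~\citep{full,policy}.

\citet{source} obtain $\tO(\sqrt T)$ bounds of this kind that do not degrade with Slater's parameter. Their adversarial guarantees are expressed through a margin $\rho\ge0$: one policy must pay at most $-\rho$ on every constraint, in every episode, at every state-action pair that it can reach. Strict feasibility is thus dispensed with, but a fixed safe policy is still required.

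Such a policy is missing in simple problems. Suppose that one action converts a first resource into a second, another action converts it back, and an adversary decides how much is converted. Specifically, let the two cost vectors be
\[
(-z_t-\tfrac18,\ z_t-\tfrac18)\quad\text{and}\quad(z'_t-\tfrac18,\ -z'_t-\tfrac18),\qquad z_t,z'_t\in\{0,\tfrac12\}.
\]
Every fixed mixture can be made to violate a constraint by at least $1/8$. Yet, for any weighting of the two constraints, one of the actions always has weighted cost at most $-1/8$. This suggests the following question.
\begin{center}
\emph{What can be guaranteed if the safe policy is allowed to depend on the weights of the constraints?}
\end{center}
Related works are discussed in Appendix~\ref{app:related}.

\subsection{Original Contributions}

We call the corresponding margin the \emph{directional parameter} $\rc$. It is never smaller than $\rho$, and it equals $1/8$ in the example. We answer the question under bandit feedback, unknown transitions and unknown $\rc$.

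First, we show that the fixed safe policy is unnecessary. One efficient algorithm attains the five $\tO(\sqrt T)$ guarantees of~\citet{source} with $\rc$ in place of $\rho$. This weakens the assumption and improves the fraction $\alpha$.

Second, we study the \emph{hybrid} setting, in which the adversary chooses a cost distribution at each episode. With noise level $\nu$, the algorithm can be tuned to attain $\tO(\sqrt T+(\nu T)^{2/3})$ violation and $\alpha$-regret. We prove that the second term is unavoidable with three constraints, three actions and $\mathcal O(\log T)$ states. With two constraints, we prove that the optimal exponent is $3/5$.

Third, we show that these larger exponents disappear at any fixed size. A second algorithm attains $\tO((K+m)^{m/2}\sqrt T)$, where $K$ is the number of deterministic policies and $m$ the number of constraints. For constant $m\ge2$, polynomial $\sqrt T$ bounds therefore exist for bandits and do not exist for CMDPs. Table~\ref{tab} collects the results.

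\begin{table}[h]
\centering
\caption{Bounds on violation and ($\alpha$-)regret. $\widetilde\Theta$ denotes optimality among bounds polynomial in the size of the CMDP, at a constant noise level. The last four rows assume only $\rc\ge0$ and use $\alpha=\rc/(1+\rc)$.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Constraints & \citet{source} & This work\\
\midrule
Stochastic (including positive violation) & $\tO(\sqrt T)$ & $\tO(\sqrt T)$\\
Adversarial, $\rho\ge0$ & $\tO(\sqrt T)$, $\alpha=\frac{\rho}{1+\rho}$ & $\tO(\sqrt T)$, $\alpha=\frac{\rc}{1+\rc}$\\
Adversarial, no safe policy & -- & $\tO(\sqrt T)$\\
Hybrid, $m=2$ & -- & $\widetilde\Theta(T^{3/5})$\\
Hybrid, $m\ge3$ & -- & $\widetilde\Theta(T^{2/3})$\\
Hybrid, any $m$ & -- & $\tO((K+m)^{m/2}\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Constrained Markov Decision Processes}

We consider a loop-free CMDP with states $X$, actions $A$ and horizon $L$. The states are partitioned into layers $X_0=\{x_0\},\dots,X_L=\{x_L\}$, and an unknown kernel $P$ moves from each layer to the next. The \emph{occupancy measure} $q^{P,\pi}$ of a Markov policy $\pi$ lists the probabilities of visiting each triple $(x,a,x')$. In inner products, norms and entrywise inequalities we use its marginal on pairs $(x,a)$, whose entries sum to $L$. We write $\Delta(M)$ for the polytope of occupancy measures under $P$. Its vertices correspond to deterministic policies. We denote the set of these policies by $\Pi$, and we let $K=|\Pi|\le|A|^{|X|}$ and $d=|X||A|$. A bandit is the case $L=1$, where $K=|A|$.

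At episode $t$, an adversary who knows the past chooses rewards $r_t\in[0,1]^{d}$ and a distribution $\mathcal G_t$ over $[-1,1]^{d\times m}$ with mean $\bar G_t$. A cost matrix $G_t\sim\mathcal G_t$ is drawn, with columns $g_{t,i}$ and rows $G_t(x,a)$. Independently of this draw, the learner selects a policy $\pi_t$, possibly at random, and runs it. It observes the trajectory and the rewards and costs along it. We let $q_t=q^{P,\pi_t}$, we let $\I_t\in\{0,1\}^d$ indicate the visited pairs, and we let $c_t=G_t^\top\I_t$ be the realized cost vector.

The \emph{noise level} $\nu\in[0,2]$ is a bound on the absolute entries of $G_t-\bar G_t$. The constraints are \emph{stochastic} if $\mathcal G_t$ does not depend on $t$, and \emph{adversarial} if $\nu=0$. We call the general case \emph{hybrid}.

Throughout, $\delta\in(0,1)$ is a confidence parameter, and $\tO$ hides factors polynomial in $L$, $|X|$, $|A|$ and $\ln(mT/\delta)$, which we do not optimize. It hides no dependence on any margin.

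\subsection{Baseline for the Stochastic Setting}

Let $\bar G$ be the common mean. We assume that $\bar G^\top q\le0$ for some $q\in\Delta(M)$, and we let $q^*$ maximize $\sum_tr_t^\top q$ among such $q$. The \emph{regret} is $R_T=\sum_{t=1}^Tr_t^\top(q^*-q_t)$.

\subsection{Baseline for the Adversarial and Hybrid Settings}

Let $\pi^\dagger\in\Pi$, with occupancy measure $q^\dagger$, maximize $\sum_tr_t^\top q$ without constraints. The \emph{$\alpha$-regret} is $\alpha\text{-}R_T=\sum_{t=1}^Tr_t^\top(\alpha q^\dagger-q_t)$.

For $\lambda$ in the probability simplex $\Delta_m\subset\mathbb R^m$, let $h_\lambda(x,a)=\max_{t\le T}\bar G_t(x,a)\lambda$ be the worst weighted cost of a pair. The parameter of~\citet{source} and the directional parameter are, respectively,
\[
\rho=\max_{q\in\Delta(M)}\ \min_{\lambda\in\Delta_m}\ \min_{(x,a):\,q(x,a)>0}-h_\lambda(x,a),
\qquad
\rc=\min_{\lambda\in\Delta_m}\ \max_{q\in\Delta(M)}-\frac1L\,h_\lambda^\top q .
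\]
We have exchanged the first two quantifiers and replaced the worst pair by the average pair, so $\rc\ge\rho$. When $\rc\ge0$, we set $\ac=\rc/(1+\rc)$.

To interpret $\rc$, let $\slt(G)=\frac1L\max_{q\in\Delta(M)}\min_i-g_i^\top q$ be Slater's parameter of a single matrix. Let $U(x,a)=\{\bar G_t(x,a):t\le T\}$, and let $\mathcal H$ contain the matrices with $G(x,a)\in\conv U(x,a)$ for all $(x,a)$.

\begin{proposition}\label{prop}
It holds $\rc=\min_{G\in\mathcal H}\slt(G)$. Moreover, for every algorithm there is a cost sequence with rows in the sets $U(x,a)$ on which the expected violation is at least $-\rc LT$.
\end{proposition}

Hence, no condition on the sets $U(x,a)$ that is weaker than $\rc\ge0$ ensures sublinear violation. The fraction $\ac$ cannot be improved either, as shown by two actions with costs $-\rc,1$ and rewards $0,1$.

\subsection{Constraint Violation}

The \emph{violation} up to episode $t$ is $V_t=\max_i\sum_{s\le t}g_{s,i}^\top q_s$. In the stochastic setting we also consider the \emph{positive violation} $\mathcal V_T=\max_i\sum_{t\le T}[\bar g_i^\top q_t]^+$, which forbids cancellations.

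\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} treats the costs as stochastic for as long as its estimates remain consistent. It then switches permanently to one of two routines, \texttt{TRACK} or \texttt{RULES}.

\begin{algorithm}[h]
\caption{Directional Policy Search}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\delta$, a second-phase routine
\For{$t=1,\dots,T$}
\State $\mathcal K_t\gets\{q\in\Delta(\mathcal P_t):(\widehat g_{t,i}-2b_t)^\top q\le0\ \ \forall i\}$
\If{$\mathcal K_t\neq\emptyset$ and $|\widehat g_{t,i}-\widehat g_{s,i}|\le b_s$ entrywise, for all $i$ and $s\le t$}
\State Play one episode of \texttt{OMD} with set $\mathcal K_t$ and loss $1-r_t$
\Else
\State Run the second-phase routine on episodes $t,\dots,T$ and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Estimates and Regret Minimizers}

Let $\iota=c_0\ln(2mdT/\delta)$ for a large absolute constant $c_0$. Let $N_t(x,a)$ count the visits before episode $t$, and set $b_t(x,a)=\min\{2,\sqrt{8\iota/N_t(x,a)}\}$. The vector $\widehat g_{t,i}$ contains the empirical means of the $i$-th cost, with value $0$ at unvisited pairs. The set $\mathcal P_t$ contains the kernels whose entries are within $b_t(x,a)$ of the empirical frequencies at all visited pairs. We write $\Delta(\mathcal P_t)$ for the polytope of their occupancy measures.

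We use two standard regret minimizers~\citep{exp4,neu,jin}. Each draws $\pi_t$ from a distribution $w_t$ and observes a loss $\ell_t\in[0,1]^d$ along the trajectory. It then computes, entrywise,
\[
u_t=\E_{\pi\sim w_t}\max_{P'\in\mathcal P_t}q^{P',\pi},\qquad
\underline u_t=\E_{\pi\sim w_t}\min_{P'\in\mathcal P_t}q^{P',\pi},\qquad
\widehat\ell_t=\frac{\ell_t\I_t}{u_t+\eta}.
\]
\begin{itemize}
\item \texttt{OMD} keeps a vector $z$, initially the uniform distribution on the triples of each layer. Given a nonempty polytope $\mathcal K_t\subseteq\Delta(\mathcal P_t)$, it plays the policy induced by $\widehat q_t\in\arg\min_{q\in\mathcal K_t}\KL(q\|z)$, where $\KL$ is the unnormalized relative entropy. It then sets $z\gets\widehat q_te^{-\eta\widehat\ell_t}$.
\item \texttt{EXP} has a finite set $\mathcal E$ of experts. Expert $e$ recommends a distribution $w_{t,e}$ over $\Pi$, with mean occupancy measure $q_{t,e}$ and lower bound $\underline u_{t,e}$ defined as above. The algorithm uses $w_t=\sum_ep_t(e)w_{t,e}$, where $p_t(e)\propto\exp(-\eta\sum_s\underline u_{s,e}^\top\widehat\ell_s)$ and $s$ ranges over its previous episodes.
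\end{itemize}
Both use $\eta=\sqrt{H/T}$, with $H=1$ for \texttt{OMD} and $H=1+\ln|\mathcal E|$ for \texttt{EXP}.

\subsection{Tracking the Costs}

The routine \texttt{TRACK} has a parameter $\beta\in(0,1]$. It keeps a fresh copy of \texttt{OMD} and a forecast $F_t\in[-1,1]^{d\times m}$, with columns $F_{t,i}$ and initial entries $-1$. Each episode has three steps.
\begin{enumerate}
\item Compute $\widehat\rho_t=\frac1L\max_{q\in\Delta(\mathcal P_t)}\min_i-F_{t,i}^\top q$ and a maximizer $q'_t$. Set $\alpha_t=[\widehat\rho_t]^+/(1+[\widehat\rho_t]^+)$.
\item Draw $\chi_t\sim\mathrm{Bernoulli}(\alpha_t)$. If $\chi_t=1$, call \texttt{OMD} with set $\Delta(\mathcal P_t)$ and loss $1-r_t$. Otherwise, play the policy induced by $q'_t$.
\item Set $F_{t+1}(x,a)=F_t(x,a)+\beta\,\I_t(x,a)\,(G_t(x,a)-F_t(x,a))$ for all $(x,a)$.
\end{enumerate}
With this routine, Algorithm~\ref{alg} solves only linear and convex programs of polynomial size.

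\begin{remark}[Comparison with \citealp{source}]
Step~3 is a weighted estimator of the kind introduced by~\citet{beyond} and used by~\citet{source}. They give each constraint its own learning rate. We use a common one, so that each forecast row is an average of cost \emph{vectors}, which is what $\rc$ controls. Their analysis also needs a point that lies in all the decision spaces. Such a point may not exist here, so we learn the rewards separately.
\end{remark}

\subsection{Learning a Rule}

A \emph{rule} is a map $f:\Delta_m\to\Pi$. A finite family $\mathcal F$ of rules is \emph{$\varepsilon$-adequate} if, for every instance with the given $X,A,m$, some $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:adequate}
h_\lambda^\top q^{P,f(\lambda)}\le-L\rc+\varepsilon\qquad\forall\lambda\in\Delta_m .
\end{equation}
The routine \texttt{RULES} receives such a family and $\varepsilon$. It weights the constraints by $\lambda_{t,i}\propto\exp(\sum_sc_{s,i}/(L\sqrt T))$, where $s$ ranges over its previous episodes. Its experts are the triples $(f,\pi,\alpha)\in\mathcal F\times\Pi\times\{0,\frac1T,\dots,1\}$. Such an expert recommends $\pi$ with probability $\alpha$, and $f(\lambda_t)$ otherwise. Let $B$ be the regret bound of \texttt{EXP} in Lemma~\ref{lem:rm}, and let $E=3B+L\sqrt T+\varepsilon T$.

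The routine works in epochs $k=0,1,\dots$, each starting with a fresh copy of \texttt{EXP} and a multiplier $\mu_t=0$. With $v_t=\lambda_t^\top c_t$, the loss and the update of the multiplier are
\[
\ell_t=\tfrac13\big(2^{-k}(1-r_t)+\mu_t(1+G_t\lambda_t)\big),\qquad
\mu_{t+1}=\min\big\{1,[\mu_t+v_t/(L\sqrt T)]^+\big\}.
\]
An epoch ends as soon as the sum of its values $v_t$ reaches $3E$.

\section{Theoretical Results}\label{sec:theory}

We state the guarantees one setting at a time and explain the ideas behind them. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Stochastic Setting}

\begin{theorem}\label{thm:sto}
In the stochastic setting, with probability at least $1-\delta$, Algorithm~\ref{alg} never enters its second phase, and $R_T$, $\max_tV_t$ and $\mathcal V_T$ are at most $\tO(\sqrt T)$.
\end{theorem}

The theorem does not require Slater's condition, and it holds for every choice of routine made below. The first phase is also harmless when the costs are not stochastic. While the test succeeds, all its decision spaces contain the feasible set of a single matrix of $\mathcal H$. By Proposition~\ref{prop}, that set contains a policy earning an $\ac$ fraction of the optimum.

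\subsection{Adversarial Setting}

\begin{theorem}\label{thm:adv}
In the adversarial setting with $\rc\ge0$, Algorithm~\ref{alg} with \texttt{TRACK} and $\beta=1$ guarantees, with probability at least $1-\delta$, that $\max_tV_t$ and $\aR$ are at most $\tO(\sqrt T)$.
\end{theorem}

For $\beta=1$, the forecast of a pair is the last cost vector seen there. It may be wrong at every visit, but its errors telescope. The learner can therefore act as if it saw the costs \emph{before} choosing a policy, and then it does not matter that the safe policy changes.

\subsection{Hybrid Setting}

With noise, the last observation may lie far from $\mathcal H$. Averaging over $1/\beta$ visits reduces this distance to about $\nu\sqrt\beta$, while the telescoping error grows to about $1/\beta$.

\begin{theorem}\label{thm:hyb}
In the hybrid setting with $\rc\ge0$, Algorithm~\ref{alg} with \texttt{TRACK} and $\beta=\min\{1,(\nu T)^{-2/3}\}$ guarantees, with probability at least $1-\delta$, that $\max_tV_t$ and $\aR$ are at most $\tO(\sqrt T+(\nu T)^{2/3})$.
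\end{theorem}

The next result shows that this loss is inherent, even when the margin is a constant.

\begin{theorem}\label{thm:low}
Let $m\ge2$, $\rho_0\in[0,\frac12]$ and $T^{-1/2}\le\nu\le\frac14$. For every algorithm, there is an instance fixed in advance, with three actions, $\mathcal O(\log T)$ states, noise level $\nu$ and $\rc\ge\rho_0$, on which
\[
\max\{\E[V_T],\E[\aR]\}\ \ge\ \frac{c}{\ln T}\cdot
\begin{cases}\nu^{4/5}T^{3/5}&\text{if }m=2,\\ (\nu T)^{2/3}&\text{if }m\ge3,\end{cases}
\]
where $c>0$ is an absolute constant. For $\rho_0=0$, the bound holds for $\E[V_T]$ alone. The kernel and the rewards may be revealed to the algorithm.
\end{theorem}

The proof builds a CMDP of depth $\mathcal O(k)$ whose optimal weighted cost interpolates a parabola at about $2^k$ points. This curvature lets the adversary hide an independent bit at each point of a fine grid of weights. The adversary visits the grid along a martingale, so that the cost of learning one bit cannot be recovered later.

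In particular, a bound of order $\sqrt T$ must carry a factor $2^{\Omega(|X|)}$. It is not obvious that any finite factor suffices. Each deterministic policy is safe for a convex set of weights, and arbitrary convex sets cannot be described by boundedly many parameters. However, these sets \emph{cover} the simplex, and a cover can always be simplified.

\begin{lemma}\label{lem:cover}
Let $C_1,\dots,C_K\subseteq\Delta_m$ be closed convex sets that cover $\Delta_m$. There is a set $S$ of at most $(K+m+1)^{m-1}$ points such that the polytopes $\conv(S\cap C_j)$ also cover $\Delta_m$.
\end{lemma}

The lemma yields an adequate family whose log-cardinality grows only logarithmically with $T$. For two constraints, a different family matches Theorem~\ref{thm:low}.

\begin{theorem}\label{thm:rules}
Consider the hybrid setting with $\rc\ge0$ and any noise level. For each bound below, there is a family $\mathcal F$ such that Algorithm~\ref{alg} with \texttt{RULES} keeps $\max_tV_t$ and $\aR$ within the bound with probability at least $1-\delta$:
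\[
\text{(i) }\ \tO\big((K+m)^{m/2}\sqrt T\big);\qquad
\text{(ii) }\ \tO(T^{3/5})\ \text{ if }m=2;\qquad
\text{(iii) }\ \tO(\sqrt T)\ \text{ if }m=1 .
\]
\end{theorem}

For fixed $|A|\ge3$ and $m\ge2$, the best factor in front of $\sqrt T$ is therefore $2^{\Theta(|X|)}$, up to logarithms. We remark that \texttt{RULES} enumerates its experts, so Theorem~\ref{thm:rules} is a statistical guarantee only.

\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Online learning with constraints.}
The closest works are~\citet{source} and its bandit predecessor~\citep{beyond}. \citet{full,policy} also assume a fixed safe policy, but they measure its margin on whole episodes. That margin is incomparable with $\rc$. \citet{sv} and \citet{yu} avoid Slater's condition in online convex optimization; under adversarial constraints, this line of work compares with a decision that is feasible in every round. Such a decision is also assumed in the hybrid models of~\citet{truly} and~\citet{noisy}.

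\paragraph{Approachability.}
Asking for one safe response per direction is the condition of~\citet{blackwell}, whose strategy needs to know what the adversary can do. \citet{bms}, \citet{mps} and \citet{marinov} remove this knowledge. For a single state with noiseless full feedback, the last work implies violation of order $T^{3/4}$ efficiently, and $T^{2/3}$ inefficiently, whenever every convex combination of the matrices $G_t$ is feasible. Our condition is stronger, since $\mathcal H$ is a product over pairs, like the rectangular sets of robust MDPs~\citep{iyengar}. This structure is what yields the rate $\sqrt T$ under bandit feedback.

\paragraph{Techniques.}
Switching after a failed test goes back to~\citet{bs}. The weights in \texttt{RULES} follow~\citet{abh}, and its doubling multiplier is similar in spirit to the exponential potential of~\citet{sv}. Lemma~\ref{lem:cover} combines the map used to prove nerve theorems with the extremal-point argument used for the fractional Helly theorem~\citep{mat}. The parabola in our lower bound is an MDP analogue of the squaring network of~\citet{yar}.

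\section{Omitted Proofs and Lemmas}\label{app:proofs}

\subsection{Results on the Directional Parameter}

\begin{proof}[Proof of Proposition~\ref{prop}]
Since $\mathcal H$ is a product, $h_\lambda^\top q=\max_{G\in\mathcal H}q^\top G\lambda$. Two applications of the minimax theorem give
\[
L\rc=\min_\lambda\max_q\min_{G\in\mathcal H}-q^\top G\lambda=\min_{G\in\mathcal H}\min_\lambda\max_q-q^\top G\lambda=L\min_{G\in\mathcal H}\slt(G).
\]
Let $G$ be a minimizer, and draw the matrices $G_t$ i.i.d.\ with mean $G$ and rows in the sets $U(x,a)$. Then $\E[V_T]\ge\max_ig_i^\top\E[\sum_tq_t]\ge-LT\slt(G)$, and some realization of the sequence attains this bound.
\end{proof}

\subsection{Results on the Regret Minimizers}

Apart from a union bound over experts, which we make explicit, the upper bounds use polynomially many concentration inequalities in $m,d,T$. Each fails with probability at most $2e^{-\iota}$. We work on the event that they all hold, which has probability at least $1-\delta$.

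In particular, Azuma's inequality lets us exchange $\I_t$ with its conditional mean, at a cost $\tO(\sqrt T)$, in the sums below whose coefficients are bounded and determined before the trajectory. It thus suffices to control the realized quantities $c_t$ and $r_t^\top\I_t$. Hoeffding's inequality gives $P\in\mathcal P_t$ for all $t$.

For any kernel $P'$ and policy $\pi$, coupling the two trajectories until they first differ gives
\begin{equation}\label{eq:couple}
\|q^{P',\pi}-q^{P,\pi}\|_\infty\le\tfrac12\sum_{x,a}q^{P,\pi}(x,a)\,\|P'(\cdot|x,a)-P(\cdot|x,a)\|_1 .
\end{equation}
For $P'\in\mathcal P_t$, the right-hand side is at most $|X|\,b_t^\top q^{P,\pi}$. Summing $N^{-1/2}$ over the visits to each pair, and then using Azuma's inequality, gives
\begin{equation}\label{eq:bonus}
\sum_tb_t^\top\I_t\le\tO(\sqrt T),\qquad\sum_tb_t^\top q_t\le\tO(\sqrt T).
\end{equation}
Below, $\bar\ell_t$ denotes the mean of $\ell_t$ over the draw of $G_t$.

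\begin{lemma}\label{lem:rm}
There is a known bound $B=\tO(\sqrt{HT})$ with the following property. Let $I$ be the set of episodes in which a copy of a regret minimizer has been called up to some time. For \texttt{OMD}, it holds $\sum_{t\in I}(\ell_t^\top\I_t-\bar\ell_t^\top q)\le B$ for all $q\in\bigcap_{t\in I}\mathcal K_t$. For \texttt{EXP}, it holds $\sum_{t\in I}(\ell_t^\top\I_t-\bar\ell_t^\top q_{t,e})\le B$ for all $e\in\mathcal E$.
\end{lemma}

\begin{proof}
We follow~\citet{neu} and~\citet{jin}. We may assume $H\le T$, since otherwise the claim is trivial. All sums are over $t\in I$.

Fix a pair $(x,a)$, which we omit from the notation, and predictable weights $y_t\in[0,1]$. With $\omega=\eta y_t\ell_t\I_t/u_t$ and $0/0=0$, we have $\eta y_t\widehat\ell_t\le\omega/(1+\omega)\le\ln(1+\omega)$. While $P\in\mathcal P_t$, the conditional mean of $\omega$ is at most $\eta y_t\bar\ell_t$. Hence $\exp(\eta\sum y_t(\widehat\ell_t-\bar\ell_t))$, stopped when $P\notin\mathcal P_t$, is a supermartingale. Ville's inequality and a union bound give
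\begin{equation}\label{eq:ix}
\sum y_t\big(\widehat\ell_t(x,a)-\bar\ell_t(x,a)\big)\le(\iota+H)/\eta
\end{equation}
for $y_t=1$ and, simultaneously for all experts, for $y_t=q_{t,e}(x,a)$. In particular, $\eta\sum\|\widehat\ell_t\|_1\le\eta dT+d(\iota+H)\le\tO(\sqrt{HT})$.

By definition of the estimator,
\[
\ell_t^\top\I_t=\underline u_t^\top\widehat\ell_t+(u_t-\underline u_t)^\top\widehat\ell_t+\eta\|\widehat\ell_t\|_1 .
\]
The middle term lies in $[0,L]$. Its conditional mean is at most $\|u_t-\underline u_t\|_1$, which by~\eqref{eq:couple} is at most $2d|X|$ times the conditional mean of $b_t^\top\I_t$. Its sum is thus $\tO(\sqrt T)$, by~\eqref{eq:bonus} and Azuma's inequality. It remains to bound the first term.

For \texttt{OMD}, the projection does not increase the divergence from $q$. The multiplicative step increases it by at most $\eta\widehat\ell_t^\top(q-\widehat q_t)+\eta^2\widehat q_t^\top\widehat\ell_t^{\,2}$. Since $\underline u_t\le\widehat q_t\le u_t$, telescoping gives
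\[
\sum\underline u_t^\top\widehat\ell_t\le\sum q^\top\widehat\ell_t+L\ln(d|X|)/\eta+\eta\sum\|\widehat\ell_t\|_1 .
\]
For \texttt{EXP}, Cauchy--Schwarz gives $\sum_ep_t(e)(\underline u_{t,e}^\top\widehat\ell_t)^2\le L\,\underline u_t^\top\widehat\ell_t^{\,2}\le L\|\widehat\ell_t\|_1$. The second-order bound for exponential weights with nonnegative losses, together with $\underline u_{t,e}\le q_{t,e}$, yields
\[
\sum\underline u_t^\top\widehat\ell_t\le\sum q_{t,e}^\top\widehat\ell_t+H/\eta+\eta L\sum\|\widehat\ell_t\|_1 .
\]
In both cases, \eqref{eq:ix} concludes the proof.
\end{proof}

\subsection{Results on the First Phase}

Let $\widetilde G_t(x,a)$ be the average of $\bar G_s(x,a)$ over the visits $s<t$ to $(x,a)$, or $\bar G_1(x,a)$ if there are none. Then $\widetilde G_t\in\mathcal H$. The Azuma--Hoeffding inequality along the visits to each pair gives, entrywise,
\begin{equation}\label{eq:conc}
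|\widehat g_{t,i}-\widetilde g_{t,i}|\le\min\{2,\sqrt{2\iota/N_t}\}\le b_t .
\end{equation}
In the first phase $\widehat q_t\in\mathcal K_t$, and the entries of $\widehat g_{t,i}-2b_t$ have absolute value at most $5$. Hence, by~\eqref{eq:couple},
\begin{equation}\label{eq:step}
(\widehat g_{t,i}+b_t)^\top q_t\le5\|q_t-\widehat q_t\|_1+3b_t^\top q_t\le(5d|X|+3)\,b_t^\top q_t .
\end{equation}

\begin{lemma}\label{lem:first}
In the hybrid setting, let $\tau$ be an episode of the first phase. Then $V_\tau\le\tO(\sqrt T)$, and $\sum_{t\le\tau}r_t^\top(q-q_t)\le\tO(\sqrt T)$ for all $q\in\Delta(M)$ with $\widetilde G_\tau^\top q\le0$. If $\rc\ge0$, it also holds $\sum_{t\le\tau}r_t^\top(\ac q^\dagger-q_t)\le\tO(\sqrt T)$.
\end{lemma}

\begin{proof}
By the definition of the empirical mean and the test at episode $\tau$,
\[
\sum_{t<\tau}c_{t,i}=\sum_{t<\tau}\widehat g_{\tau,i}^\top\I_t\le\sum_{t<\tau}(\widehat g_{t,i}+b_t)^\top\I_t .
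\]
The first claim follows from Azuma's inequality, \eqref{eq:step} and~\eqref{eq:bonus}.

For $t\le\tau$, the test, \eqref{eq:conc} and $b_\tau\le b_t$ give $\widehat g_{t,i}-2b_t\le\widehat g_{\tau,i}-b_\tau\le\widetilde g_{\tau,i}$. Thus $q\in\mathcal K_t$ for all $t\le\tau$, and Lemma~\ref{lem:rm} gives the second claim.

Finally, let $q'$ attain $\slt(\widetilde G_\tau)\ge\rc$, and take $q=\ac q^\dagger+(1-\ac)q'$. Then $\widetilde g_{\tau,i}^\top q\le\ac L-(1-\ac)\rc L=0$ and $r_t^\top q\ge\ac r_t^\top q^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
Here $\widetilde G_t=\bar G$. By~\eqref{eq:conc}, we have $q^*\in\mathcal K_t$ and $|\widehat g_{t,i}-\widehat g_{s,i}|\le\min\{2,2\sqrt{2\iota/N_s}\}=b_s$ for $s\le t$. So the test never fails, and Lemma~\ref{lem:first} bounds $R_T$ and $V_t$. Since $\bar g_i\le\widehat g_{t,i}+b_t$, the right-hand side of~\eqref{eq:step} bounds $[\bar g_i^\top q_t]^+$. Then~\eqref{eq:bonus} bounds $\mathcal V_T$.
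\end{proof}

By Lemma~\ref{lem:first}, the remaining upper bounds need only be proved for the second phase.

\subsection{Results on Tracking}

\begin{proof}[Proof of Theorems~\ref{thm:adv} and~\ref{thm:hyb}]
Let $\epsilon=\nu\sqrt{2\iota\beta}$. After visits $t_1,\dots,t_n$ to a pair, its forecast is
\[
-(1-\beta)^n\mathbf 1+\sum_{j=1}^n\beta(1-\beta)^{n-j}G_{t_j}(x,a).
\]
The squares of the coefficients in the sum add up to at most $\beta$. Replace each $G_{t_j}$ by its mean, and replace $-\mathbf 1$ by the larger vector $\bar G_1(x,a)$. The result lies in $\conv U(x,a)$. By Azuma's inequality, $F_t\le G+\epsilon$ entrywise for some $G\in\mathcal H$. Proposition~\ref{prop} and $P\in\mathcal P_t$ give $\widehat\rho_t\ge\rc-\epsilon$. Therefore,
\begin{equation}\label{eq:alpha}
\alpha_t\ge\ac-\epsilon,\qquad\alpha_t-(1-\alpha_t)\widehat\rho_t=[-\widehat\rho_t]^+\le\epsilon .
\end{equation}

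\emph{Violation.} Over any initial segment of the second phase, the update rule telescopes to
\[
\sum_t\big(c_{t,i}-F_{t,i}^\top\I_t\big)=\frac1\beta\sum_t\mathbf 1^\top(F_{t+1,i}-F_{t,i})\le\frac{2d}\beta .
\]
By the choice of $q'_t$ and by~\eqref{eq:couple}, $F_{t,i}^\top q_t\le L(\chi_t-(1-\chi_t)\widehat\rho_t)+d|X|\,b_t^\top q_t$. We use Azuma's inequality to replace $\I_t$ by $q_t$, and $\chi_t$ by $\alpha_t$. Then \eqref{eq:bonus} and~\eqref{eq:alpha} give $\sum_tc_{t,i}\le2d/\beta+\epsilon LT+\tO(\sqrt T)$.

\emph{Reward.} Rewards are nonnegative, so Lemma~\ref{lem:rm} gives $\sum_tr_t^\top\I_t\ge\sum_t\chi_tr_t^\top q^\dagger-\tO(\sqrt T)$. We apply Azuma's inequality to each coordinate of $\sum_t(\chi_t-\alpha_t)r_t$, which allows $q^\dagger$ to be random. With~\eqref{eq:alpha}, we obtain
\[
\sum_tr_t^\top\I_t\ge\ac\sum_tr_t^\top q^\dagger-\epsilon LT-\tO(\sqrt T).
\]
Substituting the values of $\beta$ proves both theorems.
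\end{proof}

\subsection{Results on the Rules}

\begin{lemma}\label{lem:rules}
If $\mathcal F$ is $\varepsilon$-adequate and $\rc\ge0$, then \texttt{RULES} contributes at most $\tO(\sqrt{T(1+\ln|\mathcal F|)}+\varepsilon T)$ to $\max_tV_t$ and to $\aR$.
\end{lemma}

\begin{proof}
Let $f$ satisfy~\eqref{eq:adequate}, and let $e=(f,\pi^\dagger,\alpha)$ with $\alpha=\lfloor\ac T\rfloor/T$. For every $t$,
\[
q_{t,e}^\top\bar G_t\lambda_t\le\alpha L+(1-\alpha)(\varepsilon-L\rc)\le\varepsilon,\qquad r_t^\top q_{t,e}\ge\ac r_t^\top q^\dagger-L/T .
\]
Let $I$ be an initial segment of epoch $k$, and let $\mathcal R(I)=\sum_{t\in I}r_t^\top(q_{t,e}-\I_t)$. Since $\I_t$ and $q_{t,e}$ both sum to $L$, the constant terms of the loss cancel. Lemma~\ref{lem:rm} thus gives $2^{-k}\mathcal R(I)+\sum_{I}\mu_tv_t\le3B+\varepsilon T$. The multiplier performs gradient ascent on $[0,1]$ with $|v_t|\le L$, so $\sum_I\mu_tv_t\ge[\sum_Iv_t]^+-L\sqrt T$. Hence,
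\[
\mathcal R(I)\le2^k\Big(E-\Big[\sum_{t\in I}v_t\Big]^+\Big).
\]
A completed epoch satisfies $-LT\le\mathcal R(I)\le-2^{k+1}E$. Since $E\ge L$, there are at most $1+\log_2T$ epochs. An unfinished last epoch $k$ contributes at most $2^kE$ to $\mathcal R$, and this is cancelled by epoch $k-1$ if $k\ge1$. The total is therefore at most $E$, which bounds the $\ac$-regret.

Over any initial segment of the second phase, the stopping rule gives $\sum_tv_t\le(1+\log_2T)(3E+L)$. The regret bound of exponential weights gives $\max_i\sum_tc_{t,i}\le\sum_tv_t+L\sqrt T(1+\ln m)$. Finally, $\ln|\mathcal E|\le\ln|\mathcal F|+|X|\ln|A|+\ln(T+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\mathcal C$ consist of the sets $C_j$ and the $m$ facets $\{\lambda\in\Delta_m:\lambda_i=0\}$. For each $\mathcal I\subseteq\mathcal C$ with nonempty intersection, let $z_{\mathcal I}$ be the unique point of least Euclidean norm in that intersection. The empty subfamily has intersection $\Delta_m$. Let $S$ be the set of these points.

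\emph{Size.} The convex set $Q=\{\lambda\in\Delta_m:\|\lambda\|_2<\|z_{\mathcal I}\|_2\}$ and the members of $\mathcal I$ have no common point. By Helly's theorem in dimension $m-1$, at most $m$ of these sets already have no common point, and $Q$ must be among them. The others form a subfamily $\mathcal I'$ with $|\mathcal I'|\le m-1$ and $z_{\mathcal I'}=z_{\mathcal I}$. Thus $|S|\le(K+m+1)^{m-1}$.

\emph{Covering.} By compactness, in a sufficiently fine triangulation of $\Delta_m$, the members of $\mathcal C$ that meet any given face $\kappa$ have a common point. Call this subfamily $\mathcal I(\kappa)$. Map the barycenter of each $\kappa$ to $z_{\mathcal I(\kappa)}$, and extend affinely over the barycentric subdivision. This defines a continuous map $\phi:\Delta_m\to\Delta_m$.

A simplex of the subdivision corresponds to a chain $\kappa_0\subset\dots\subset\kappa_r$. Any $C\in\mathcal C$ that meets $\kappa_0$ meets every face in the chain, so $\phi$ maps the simplex into $\conv(S\cap C)$. It follows that the image of $\phi$ lies in $\bigcup_j\conv(S\cap C_j)$, and that $\phi$ maps each facet into itself.

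It remains to show that $\phi$ is onto. Fix $p\in\Delta_m$, and let $A_i=\{\lambda:\phi_i(\lambda)\ge p_i\}$. The support of $\phi(\lambda)$ is contained in that of $\lambda$, so every $\lambda$ belongs to some $A_i$ with $\lambda_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma states that closed sets with this property have a common point $\lambda$. At that point $\phi(\lambda)\ge p$, and hence $\phi(\lambda)=p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
By Lemmas~\ref{lem:first} and~\ref{lem:rules}, it suffices to exhibit adequate families.

(i) Let $n=(K+m+1)^{m-1}$, and fix a $1/T$-net of $\Delta_m$ in $\ell_1$ with at most $(mT+1)^m$ points. Each choice of net points $z'_1,\dots,z'_n$ and subsets $S_\pi\subseteq\{1,\dots,n\}$, not all empty, defines the rule
\[
f(\lambda)=\arg\min_{\pi\in\Pi}\ \dist_1\big(\lambda,\conv\{z'_j:j\in S_\pi\}\big),
\]
with ties broken in a fixed order. This family has $\ln|\mathcal F|\le n(K+m\ln(mT+1))\le\tO((K+m)^m)$.

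Given an instance, let $C_\pi=\{\lambda:h_\lambda^\top q^{P,\pi}\le-L\rc\}$. The map $\lambda\mapsto h_\lambda^\top q^{P,\pi}$ is convex and $L$-Lipschitz in $\ell_1$, so these sets are closed and convex. They cover $\Delta_m$, because the maximum in the definition of $\rc$ is attained at a deterministic policy. List the points of Lemma~\ref{lem:cover} as $z_1,\dots,z_n$, allowing repetitions. Round each $z_j$ to a net point $z'_j$, and let $S_\pi=\{j:z_j\in C_\pi\}$. The minimum defining $f(\lambda)$ is then at most $1/T$, so $\lambda$ is within $2/T$ of $C_{f(\lambda)}$. The family is thus $(2L/T)$-adequate.

(ii) Write $\lambda=(\theta,1-\theta)$. Each function $\theta\mapsto h_\lambda(x,a)$ is convex, $2$-Lipschitz and bounded by $1$ on $[0,1]$. This class has an $\epsilon$-net in the supremum norm of log-cardinality $\mathcal O(\epsilon^{-1/2})$~\citep{bron}. Choose one net function $h'_\lambda(x,a)$ for each pair, and a kernel $P'$ from an entrywise $\epsilon$-net. Each choice defines the rule $f(\lambda)=\arg\min_\pi(h'_\lambda)^\top q^{P',\pi}$. By~\eqref{eq:couple}, some choice approximates $h_\lambda^\top q^{P,\pi}$ within $\tO(\epsilon)$ for all $\lambda$ and $\pi$. The family is therefore $\tO(\epsilon)$-adequate, with $\ln|\mathcal F|\le\tO(\epsilon^{-1/2})$. We take $\epsilon=T^{-2/5}$.

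(iii) The simplex is a single point, so the constant rules are $0$-adequate, and $\ln|\mathcal F|\le|X|\ln|A|$.
\end{proof}

\subsection{Lower Bound}

Let $D=\min\{m,3\}-1$. It suffices to use $D+1$ constraints, since further ones can be copies. We parametrize $\Delta_{D+1}$ by $\lambda(\theta)=(\theta_1,\dots,\theta_D,1-\sum_h\theta_h)$. Specifying a cost vector is then equivalent to specifying its weighted cost as an affine function of $\theta$. For an integer $k\ge4$, let
\[
N=2^k,\qquad Y=N^{-1}\mathbb Z^D\cap[0,\tfrac12]^D,\qquad J=\lceil N^D/(2^{12}k)\rceil .
\]

\begin{lemma}\label{lem:par}
There is an MDP with $k+2$ nonterminal layers and at most two states per layer, whose costs are affine in $\vartheta\in[0,1]$ and lie in $[-1,1]$, with the following property. Its minimal expected cost is at most $-\vartheta^2$, with equality when $N\vartheta$ is an integer.
\end{lemma}

\begin{proof}
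The initial state is $\mathsf o_{k+1}$, and the next layers are $\{\mathsf e_l,\mathsf o_l\}$ for $l=k,\dots,0$. At $\mathsf e_{l+1}$, the learner chooses between $\mathsf e_l$ and $\mathsf o_l$ at no cost. At $\mathsf o_{l+1}$, it pays $-4^{-(l+1)}$ and moves to $\mathsf e_l$ or $\mathsf o_l$ uniformly at random. The costs at $\mathsf e_0$ and $\mathsf o_0$ are $0$ and $1-2\vartheta$.

Let $\mathsf E_l$ and $\mathsf O_l$ be the even and the odd multiples of $2^{-l}$ in $[0,1]$. We claim that the minimal costs from $\mathsf e_l$ and $\mathsf o_l$ are
\[
\dist(\vartheta,\mathsf E_l)^2-\vartheta^2\qquad\text{and}\qquad\dist(\vartheta,\mathsf O_l)^2-\vartheta^2 .
\]
This holds for $l=0$. The step for $\mathsf e_{l+1}$ follows from $\mathsf E_{l+1}=\mathsf E_l\cup\mathsf O_l$. For $\mathsf o_{l+1}$, let $z\in\mathsf O_{l+1}$ be nearest to $\vartheta$, and let $s=2^{-(l+1)}$. Then $z-s$ and $z+s$ are nearest points of $\mathsf E_l$ and $\mathsf O_l$, in some order. The step follows from
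\[
\tfrac12(\vartheta-z+s)^2+\tfrac12(\vartheta-z-s)^2-s^2=(\vartheta-z)^2 .
\]
Finally, subtract a further $4^{-(k+1)}$ at the initial state. The lemma follows, since $\dist(\vartheta,\mathsf O_{k+1})\le2^{-(k+1)}$ with equality at the multiples of $1/N$.
\end{proof}

\begin{lemma}\label{lem:walk}
There is a martingale $y^1,\dots,y^J$ in $Y$ whose values are all distinct with probability at least $3/4$.
\end{lemma}

\begin{proof}
Start a walk at $(\frac14,\dots,\frac14)$, with independent uniform steps $\pm1/N$ in each coordinate, and stop it at the boundary of $[0,\frac12]^D$. Let $y^j$ be its $j$-th distinct point, or its last point if it stops earlier. By optional stopping, this is a martingale. For $D=1$, the walk visits at least $N/4\ge J$ points.

For $D=2$, consider the first $n=N^2/256$ steps of the unstopped walk. By Kolmogorov's inequality, they reach the boundary with probability at most $2n/(N/4)^2=1/8$. Let $Z$ count the ordered pairs of times in $\{0,\dots,n\}$ at which the walk occupies the same point. The return probability after $2u$ steps is $(\binom{2u}u4^{-u})^2\le1/(\pi u)$. Thus $\E[Z]\le(n+1)(2+\ln n)\le2k(n+1)$, and $Z\le16k(n+1)$ with probability at least $7/8$. In that case, by Cauchy--Schwarz, the number of distinct points is at least $(n+1)^2/Z\ge N^2/(2^{12}k)$.
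\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $k\ge4$ be the least integer with $\nu^2N^{4+D}\ge2^{12}kT$. Then $k=\mathcal O(\log T)$ and $N^{4+D}=\mathcal O(kT/\nu^2)$. Let $\epsilon=1/(16N^2)$, so that
\[
\epsilon T=\Omega\Big(T\big(\nu^2/(kT)\big)^{2/(4+D)}\Big).
\]
It suffices to prove a lower bound of order $\epsilon T$. Split the episodes into $J$ consecutive, possibly empty, blocks of length at most $\lceil\nu^2N^4\rceil$.

\emph{The instance.} Draw the martingale of Lemma~\ref{lem:walk} and independent uniform signs $\sigma(y)$, $y\in Y$. The actions are $-1,0,1$. At $x_0$, action $0$ starts a separate path on which all $L$ steps have reward $1$ and all costs equal to $1$. The other rewards are $0$. Actions $\pm1$ lead through $D$ consecutive copies of the MDP of Lemma~\ref{lem:par}, so $L=1+D(k+2)$. Copy $h$ uses $\vartheta=\theta_h$, and each of its costs is halved and then lowered by $\rho_0$. During block $j$, action $s\in\{\pm1\}$ at $x_0$ has mean cost
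\begin{equation}\label{eq:root}
\tfrac12\big(\|\theta\|_2^2-\|\theta-y^j\|_2^2\big)+\epsilon\big(1-s\,\sigma(y^j)\big)-\rho_0,
\end{equation}
which is affine in $\theta$. To all the costs of these two pairs we add a noise $\xi_t$, drawn independently at each episode with density $\psi^2$. Here $\psi(u)=\nu^{-1/2}\cos(\pi u/(2\nu))$ on $[-\nu,\nu]$, and $\psi=0$ elsewhere. At the vertices of the simplex, the first term of~\eqref{eq:root} lies in $[-\frac14,\frac38]$. Hence all costs lie in $[-1,1]$.

\emph{The margin.} Given $\theta$, let $z$ be a nearest point of $Y$, and choose $s=\sigma(z)$. If $y^j=z$, the middle term of~\eqref{eq:root} vanishes. Otherwise $\frac12\|\theta-y^j\|_2^2\ge1/(8N^2)=2\epsilon$. So~\eqref{eq:root} is at most $\frac12\|\theta\|_2^2-\rho_0$ in every block. By Lemma~\ref{lem:par}, the remaining layers can be crossed at expected cost at most $-\frac12\|\theta\|_2^2-(L-1)\rho_0$. Thus $\rc\ge\rho_0$ for every realization.

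\emph{The hidden signs.} Let $s_t$ be the first action of an episode $t$ in block $j$. Condition on the martingale, and suppose that its values are distinct. Then $\sigma(y^j)$ is independent of the history before block $j$. Within the block, an action $s=\pm1$ reveals about the sign only $\epsilon\sigma(y^j)-s\xi_t$, whose law does not depend on $s$. So $s_t$ depends on the sign through at most $\nu^2N^4$ independent samples of $\epsilon\sigma(y^j)+\xi$.

For one sample, the Hellinger distance between the two laws is
\[
\|\psi(\cdot-\epsilon)-\psi(\cdot+\epsilon)\|_2\le2\epsilon\|\psi'\|_2=\pi\epsilon/\nu .
\]
This distance dominates total variation, and its square is subadditive over products. The total variation for all the samples is therefore at most $\pi\epsilon N^2<1/4$. Hence the conditional mean of $s_t\sigma(y^j)$ is at most $1/4$. Since $1-s_t\sigma(y^j)$ is always nonnegative, Lemma~\ref{lem:walk} gives
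\begin{equation}\label{eq:bit}
\E[1-s_t\sigma(y^j)]\ge9/16 .
\end{equation}

\emph{The violation.} We have $V_T\ge\sum_tq_t^\top G_t\lambda(y^J)$. For $t$ in block $j$, the vector $G_t^\top q_t$ is determined by $y^1,\dots,y^j$ and by randomness independent of the martingale. Moreover, $\xi_t$ is centered and independent of $(q_t,y^j)$. Thus,
\[
\E[q_t^\top G_t\lambda(y^J)]=\E[q_t^\top\bar G_t\lambda(y^j)].
\]
At $\theta=y^j$, Lemma~\ref{lem:par} holds with equality. An episode that starts with $s=\pm1$ therefore has expected weighted cost at least $\epsilon(1-s\sigma(y^j))-\rho_0L$. An episode that starts with $0$ costs $L$. Let $W=\sum_t\Pr(s_t=0)$ and $\gamma=1+\rho_0-\epsilon/L\in(0,\frac32]$. By~\eqref{eq:bit},
\[
\E[V_T]\ge\gamma LW-\rho_0LT+\tfrac9{16}\epsilon T .
\]
For $\rho_0=0$, this is at least $\frac9{16}\epsilon T$. In general, let $\alpha_0=\rho_0/(1+\rho_0)\le\frac13$. Since $\ac\ge\alpha_0$, we have $\E[\aR]\ge\alpha_0LT-LW$. Therefore,
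\[
\E[V_T]+\gamma\,\E[\aR]\ge\big(\tfrac9{16}-\alpha_0\big)\epsilon T\ge\epsilon T/5 .
\]
In each case, some realization of the martingale and of the signs attains the bound. This realization is the required instance.
\end{proof}

\end{document}
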